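# Learning bounds via locally varying sample width for classifiers on finite metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [4], Anthony and Ratsaby bounded the error of an arbitrary binary classifier on a finite metric space in terms of a single width $\gamma$ and a covering number of the whole space. This paper shows that $\gamma$ can be replaced by any positive *function* on the space, chosen after the sample has been seen. Let $q$ be the fraction of $m$ independent, identically distributed examples that are not correctly classified with width at least $\gamma(x)$. Let $M$ be the largest number of the remaining sample points that pairwise satisfy $d(x,x')\ge\min\{\gamma(x),\gamma(x')\}$. With probability at least $1-\delta$, for all classifiers and all functions $\gamma$, the error is at most $2.7(q+M/m)+1.5\ln(4/\delta)/m$. For constant $\gamma$, this improves every term of the earlier bound. We also reduce the coefficient of $q$ to $1+\varepsilon$, and give a lower bound of matching order at fixed confidence. There are spaces on which our bound is $O(1/m)$ while every monotone bound based on the sample distribution of widths is, with high probability, at least $1/4$.

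## 1 Introduction

### 1.1 Overview

Anthony and Ratsaby introduced sample width for functions on the real line in [3], and extended it to finite metric spaces in [4]. Their bound applies to every binary function on the space, but it measures the function at one scale. If a classifier has to be narrow in one region, then either that region is counted as margin error or the whole space is charged at the fine scale.

In this paper, each point has its own scale. Our main result, Theorem 4.1, holds simultaneously for all classifiers and all assignments of scales. Its complexity term is a packing number of the sample, in which each region is measured at its own scale. No logarithmic factor multiplies this number, and the bound does not involve the cardinality, diameter or dimension of the space.

The proof uses two arguments about closest pairs of points, given in Section 3, in place of a cover of a function class. Section 4 derives the error bound. Sections 5 and 6 show how to estimate the packing number, and Section 7 gives lower bounds.

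### 1.2 Widths and scale functions

Let $(\mathcal X,d)$ be a finite metric space of diameter $\Delta$. The distance from a point to the empty set is taken to be $\infty$. Following [4], the *width* and *signed width* of $h:\mathcal X\to\{-1,1\}$ at $x$ are
$$w_h(x)=\min\{d(x,x'):h(x')\ne h(x)\},\qquad f_h(x)=h(x)w_h(x).$$

A *scale function* is any map $\gamma:\mathcal X\to(0,\infty]$. We say that $h$ *achieves* $\gamma$ on a labeled example $(x,y)$ if $yf_h(x)\ge\gamma(x)$. Equivalently, $h$ takes the value $y$ throughout the open ball of radius $\gamma(x)$ about $x$. Constant scale functions give the setting of [4].

## 2 Measuring the accuracy of learning

### 2.1 The probabilistic model

A sample $\xi=((x_i,y_i))_{i=1}^m$ is drawn from $P^m$, where $P$ is an unknown distribution on $\mathcal X\times\{-1,1\}$. The error of $h$ is $\mathrm{er}_P(h)=P(h(X)\ne Y)$. Its empirical margin error with respect to a scale function $\gamma$ is
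$$q_\xi(h,\gamma)=\frac1m\bigl|\{i:y_if_h(x_i)<\gamma(x_i)\}\bigr|.$$
For the choice $\gamma=w_h$, this is the ordinary sample error.

### 2.2 Packing numbers

**Definition 2.1** A set $T\subseteq\mathcal X$ is a *$\gamma$-packing* if
$$d(x,x')\ge\min\{\gamma(x),\gamma(x')\}\quad\text{for all distinct }x,x'\in T.\tag{1}$$
For $S\subseteq\mathcal X$, let $\mathcal M(S,\gamma)$ be the largest size of a $\gamma$-packing contained in $S$. The *local packing number* of $h$ and $\gamma$ on $\xi$ is
$$M_\xi(h,\gamma)=\mathcal M\bigl(\{x_i:y_if_h(x_i)\ge\gamma(x_i)\},\ \gamma\bigr).$$

Let $N_s$ be the least number of closed balls of radius $s$ that cover $\mathcal X$. If $\gamma$ is constant and $s<\gamma/2$, each such ball contains at most one point of a $\gamma$-packing. Hence
$$M_\xi(h,\gamma)\le\mathcal M(\mathcal X,\gamma)\le N_s\qquad(\gamma\text{ constant},\ s<\gamma/2).\tag{2}$$

### 2.3 Earlier generalization results

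Theorem 4.1 of [4] states that, with probability at least $1-\delta$, for all $h$ and all constants $\gamma\in(0,\Delta]$,
$$\mathrm{er}_P(h)\le3\,q_\xi(h,\gamma)+\frac4m\left(N_{\gamma/12}\ln\frac{27\Delta}{\gamma}+\ln\frac{4\Delta}{\gamma\delta}\right).\tag{3}$$

Other bounds for metric data use a Lipschitz constant and the doubling dimension [10], or sample compression, which costs a logarithmic factor [9]. Hanneke and Kontorovich [11] obtained a deviation of order $\sqrt{qk/m}+k/m$ at fixed confidence, where $q$ is the sample error and $k$ is the size of a greedy $\gamma$-net of the sample. This is the closest earlier bound in form. It is stated for a fixed constant $\gamma$ and for one classifier, which takes a majority vote in each Voronoi cell of the net.

More recently, Ashlagi, Livni, Moran and Waknine [5] characterized when Lipschitz functions can be learned with a margin. Alon, Hanneke, Moran and Waknine [2] proved uniform convergence at the optimal rate and scale in terms of the fat-shattering dimension, and Zou [16] determined the agnostic sample complexity of partial concept classes. The deviations in [2, 16] have order $\sqrt{k/m}$ for dimension $k$. Our bound has order $M/m$ when the margin error is at most of that order, and it holds for every classifier.

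The closest earlier geometric notion is due to Dasgupta and So [7, 8]. They call a set *mutually labeling* for $h$ if its diameter is less than the width of $h$ at each of its points. They use covers by such sets to bound the mistakes of the online nearest neighbor rule on a fixed target. A mutually labeling set contains at most one point of a $w_h$-packing, so $\mathcal M(S,w_h)$ is at most the size of any such cover of $S$. Theorem 4.1 therefore also turns their covering number into an error bound that is uniform over all classifiers.

## 3 Separated sets and closest pairs

In this section, $V$ is a finite set and $\tau$ is a symmetric function from pairs of distinct elements of $V$ to $[0,\infty]$. Nothing else is assumed about $\tau$. A *closest pair* of a set is a pair of its elements minimizing $\tau$. For $v\notin E$, put $\tau(v,E)=\min_{e\in E}\tau(v,e)$, with $\tau(v,\emptyset)=\infty$.

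Call $J\subseteq V\setminus E$ *$E$-separated* if
$$\tau(u,v)\ge\min\{\tau(u,E),\tau(v,E)\}\quad\text{for all distinct }u,v\in J.$$
For disjoint $E,I\subseteq V$, let $\alpha(E,I)$ be the largest size of an $E$-separated subset of $I$. This depends only on the restriction of $\tau$ to $E\cup I$.

**Lemma 3.1** *Let $E$ and $I$ be disjoint.*

*(a) If $E'\subseteq E$ and $I'\subseteq I$, then $\alpha(E',I')\le\alpha(E,I)$.*

*(b) If $I'\subseteq I$, then $\alpha(E,I)\le\alpha(E,I')+|I\setminus I'|$.*

*(c) If $a\in E$ and $b\in I$ form a closest pair of $E\cup I$, then $\alpha(E,I)=\alpha(E,I\setminus\{b\})+1$.*

*Proof:* Since $\tau(v,E)\le\tau(v,E')$, every $E'$-separated subset of $I'$ is $E$-separated. This gives (a). Subsets of $E$-separated sets are $E$-separated, which gives (b). For (c), every $v\in I\setminus\{b\}$ satisfies $\tau(b,v)\ge\tau(b,a)\ge\tau(b,E)$. So $b$ can be added to any $E$-separated subset of $I\setminus\{b\}$, and (b) gives the reverse inequality. ∎

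### 3.1 A counting inequality

The next result is an inequality of Kraft type. It was suggested by Problem 1 of Ágoston, Dumitrescu, Sagdeev, Singh and Zeng [1], which asks, in the language of ordered nearest neighbor graphs, about the corresponding sum over single points.

**Theorem 3.2** *If $s,t>0$ and $s+2t\le1$, then*
$$Z(V):=\sum_{\emptyset\ne T\subseteq V}s^{|T|}\,t^{\alpha(T,V\setminus T)}\le s.$$

*Proof:* We use induction on $|V|$. The cases $|V|\le1$ are immediate. Otherwise, let $\{a,b\}$ be a closest pair of $V$. Write $Z(V\setminus\{b\})=A_0+A_1$, where $A_1$ collects the terms with $a\in T$. Likewise write $Z(V\setminus\{a\})=B_0+B_1$, where $B_1$ collects the terms with $b\in T$. We divide the terms of $Z(V)$ into three groups.

*Neither $a$ nor $b$ is in $T$.* By Lemma 3.1(a), deleting either point does not increase $\alpha$. Since $t\le1$, these terms sum to at most $\min\{A_0,B_0\}$.

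*Exactly one of $a,b$ is in $T$.* By Lemma 3.1(c), deleting the one outside $T$ reduces $\alpha$ by exactly one. These terms sum to $t(A_1+B_1)$.

*Both are in $T$.* Deleting either point reduces $|T|$ by one and, by Lemma 3.1(a), does not increase $\alpha$. These terms sum to at most $s\min\{A_1,B_1\}$.

Bounding each minimum by an average, we obtain
$$Z(V)\le\frac{A_0+B_0}2+\Bigl(t+\frac s2\Bigr)(A_1+B_1)\le\frac{Z(V\setminus\{b\})+Z(V\setminus\{a\})}2\le s.\qquad∎$$

### 3.2 Random signs

A sign vector $\sigma$ partitions $V$ into sets $V_+$ and $V_-$. In Section 4, $V_-$ will be a training sample and $V_+$ an independent test sample. For $g,c>0$, define
$$F_{g,c}(V,\sigma)=\max_{E\subseteq V_+,\ I\subseteq V_-}\bigl\{g|E|-g|V_-\setminus I|-c\,\alpha(E,I)\bigr\}.$$
We say that random signs *have odds $r$* if they are independent and each is positive with probability $r/(1+r)$. Let
$$\Phi(g,c,r)=\sup_{(V,\tau)}\mathbb E\exp F_{g,c}(V,\sigma),$$
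where $\sigma$ has odds $r$. Note that $\Phi$ is nonincreasing in $c$.

**Lemma 3.3** *Put $s=r(e^g-1)$. If $s+2e^{-g}\le1$, then $\Phi(g,g,r)\le1+s$.*

*Proof:* Let $t=e^{-g}$. By Lemma 3.1(b), $|V_-\setminus I|+\alpha(E,I)\ge\alpha(E,V_-)$. Also, $e^{g|E|}=\sum_{T\subseteq E}(e^g-1)^{|T|}$. Together with Lemma 3.1(a), these give
$$e^{F_{g,g}(V,\sigma)}\le\max_{E\subseteq V_+}e^{g|E|}\,t^{\alpha(E,V_-)}\le\sum_{T\subseteq V_+}(e^g-1)^{|T|}\,t^{\alpha(T,V_-)}.$$
For disjoint $T,U\subseteq V$, we have $\Pr(V_-=U)=r^{|T|}\Pr(V_-=U\cup T)$. Taking expectations and substituting $W=U\cup T$ yields
$$\mathbb E\,e^{F_{g,g}(V,\sigma)}\le\sum_{W\subseteq V}\Pr(V_-=W)\sum_{T\subseteq W}s^{|T|}\,t^{\alpha(T,W\setminus T)}.$$
In the inner sum, the empty set contributes at most $1$. By Theorem 3.2, the other sets contribute at most $s$ in total. ∎

### 3.3 Halving

Lemma 3.3 requires $g>\ln2$. To obtain a coefficient close to $1$ on the margin error, we need small $g$ and odds close to $1$, with $c$ remaining bounded. We reduce this case to the previous one by repeatedly halving $V$.

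Halving along a matching with few crossing pairs is a method from discrepancy theory [6, 12, 13]. What makes it work here is that a single greedy matching has at most $\alpha(E,I)$ pairs joining $E$ to $I$, for all disjoint $E$ and $I$ at once.

**Lemma 3.4** *For all $g,c,r>0$,*
$$\Phi(g,c+g,r)\le e^g\,\Phi(2g,c,r^2).$$

*Proof:* Starting from $V$, repeatedly remove a closest pair of the remaining elements, until at most one element is left. This matching does not depend on the signs.

Let $E,I$ be disjoint, and call a matched pair *split* if it has one element in $E$ and the other in $I$. Let $u_1,u_2,\dots$ be the elements of $I$ in split pairs, in order of removal, and let $e_k\in E$ be the partner of $u_k$. If $k<l$, then $u_l$ was still present when $\{u_k,e_k\}$ was chosen. Therefore
$$\tau(u_k,u_l)\ge\tau(u_k,e_k)\ge\tau(u_k,E).$$
The $u_k$ thus form an $E$-separated set, and there are at most $\alpha(E,I)$ split pairs.

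Now fix $\sigma$. Call a matched pair *pure* if its two signs agree, and let $W$ be the union of the pure pairs. Let $E\subseteq V_+$ and $I\subseteq V_-$ attain $F_{g,c+g}(V,\sigma)$. Define $\phi$ to be $1$ on $E$, $-1$ on $V_-\setminus I$, and $0$ elsewhere.

On a pair that is not pure, $\phi$ sums to $1$ if the pair is split, and to at most $0$ otherwise. The unmatched element, if there is one, contributes at most $1$. Hence $\sum_{v\notin W}\phi(v)\le\alpha(E,I)+1$, and so
$$F_{g,c+g}(V,\sigma)\le g+g\sum_{v\in W}\phi(v)-c\,\alpha(E,I).\tag{4}$$

Choose a uniformly random representative of each matched pair, independently of one another and of $\sigma$. Let $V'$ be the set of representatives of the pure pairs. Using the sets $E\cap V'$ and $I\cap V'$ in the definition of $F$, and applying Lemma 3.1(a), we get
$$2g\sum_{v\in V'}\phi(v)-c\,\alpha(E,I)\le F_{2g,c}(V',\sigma|_{V'}).$$
Let $\mathbb E'$ denote expectation over the representatives. Each element of $W$ lies in $V'$ with probability $1/2$, so (4) implies
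$$F_{g,c+g}(V,\sigma)\le g+\mathbb E'F_{2g,c}(V',\sigma|_{V'}).$$
By Jensen's inequality,
$$\exp F_{g,c+g}(V,\sigma)\le e^g\,\mathbb E'\exp F_{2g,c}(V',\sigma|_{V'}).\tag{5}$$

Finally, let $\sigma$ have odds $r$. Condition on the representatives and on which pairs are pure. This fixes $V'$. The common signs of the pure pairs are then independent, with odds $r^2$. So the right side of (5) has expectation at most $e^g\Phi(2g,c,r^2)$. ∎

Let $\Lambda=\{\tfrac32\,2^{-L}:L=1,2,\dots\}=\{\tfrac34,\tfrac38,\dots\}$.

**Theorem 3.5** *We have $\Phi(\ln6,\ln6,2/15)\le5/3$. For every $\lambda\in\Lambda$, we have $\Phi(\lambda,3,e^{-1.24\lambda})\le7$.*

*Proof:* The first statement is Lemma 3.3 with $s=2/3$.

For the second, let $\lambda=\frac32\,2^{-L}$. For $0\le l\le L$, put
$$g_l=2^l\lambda,\qquad\Phi_l=\Phi(g_l,\,3-g_l,\,e^{-1.24g_l}).$$
Since $3-g_l=(3-g_{l+1})+g_l$, Lemma 3.4 gives $\Phi_l\le e^{g_l}\Phi_{l+1}$ for $l<L$. At the last level, $g_L=3/2$, and
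$$e^{-1.86}(e^{1.5}-1)<0.55,\qquad2e^{-1.5}<0.45.$$
So $\Phi_L\le1.55$ by Lemma 3.3. As $\sum_{l<L}g_l<3/2$, we conclude that
$$\Phi(\lambda,3,e^{-1.24\lambda})\le\Phi_0\le1.55\,e^{1.5}<7.\qquad∎$$

## 4 A generalization error bound involving local packing numbers

We can now give the main result.

**Theorem 4.1** *Let $\mathcal X$ be a finite metric space, $P$ any distribution on $\mathcal X\times\{-1,1\}$, $m$ a positive integer, and $\delta\in(0,1)$. Write $q=q_\xi(h,\gamma)$ and $M=M_\xi(h,\gamma)$. Each of the three bounds below holds with $P^m$-probability at least $1-\delta$, simultaneously*

- *for every function $h:\mathcal X\to\{-1,1\}$, and*
- *for every scale function $\gamma:\mathcal X\to(0,\infty]$.*

*(i)*
$$\mathrm{er}_P(h)\le2.7\,q+\frac{2.7\,M+1.5\ln(4/\delta)}m.$$

*(ii) For any $\varepsilon\in(0,1]$ fixed in advance,*
$$\mathrm{er}_P(h)\le(1+\varepsilon)\,q+\frac3\varepsilon\cdot\frac{3M+\ln(14/\delta)}m.$$

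*(iii) With $\bar q=\max\{q,1/m\}$ and $K=4M+\ln(14/\delta)+2\ln\log_2(4/\bar q)$,*
$$\mathrm{er}_P(h)\le q+\frac52\left(\sqrt{\frac{qK}m}+\frac Km\right).$$

By (2), part (i) improves every term of (3) when $\gamma$ is constant. Taking $\gamma=w_h$ gives a bound with no scale to choose, in which $q$ is the ordinary sample error.

The link with Section 3 is the following lemma, a Poisson form of the second-sample argument of Vapnik and Chervonenkis [15].

**Lemma 4.2** *Suppose that $\Phi(g,c,r)\le B$. With probability at least $1-\delta$, for all $h$ and all scale functions $\gamma$,*
$$r(e^g-1)\,\mathrm{er}_P(h)\le g\,q_\xi(h,\gamma)+\frac{c\,M_\xi(h,\gamma)+\ln(2B/\delta)}m.$$

*Proof:* Put $a=r(e^g-1)$. For a sequence $\zeta$ of labeled examples of any finite length, let $j_\zeta(h,\gamma)$ be the number of its terms on which $h$ does not achieve $\gamma$. With $m$ held fixed, define
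$$G(\zeta)=\max_{h,\gamma}\bigl\{a\,m\,\mathrm{er}_P(h)-g\,j_\zeta(h,\gamma)-c\,M_\zeta(h,\gamma)\bigr\}.$$
The maximum exists because the expression takes only finitely many values. Appending examples to $\zeta$ cannot decrease $j_\zeta$ or $M_\zeta$, so it cannot increase $G$. We will show that $\mathbb Ee^{G(\xi)}\le2B$. The lemma then follows from Markov's inequality.

*Two Poisson samples.* Let $\zeta$ and $\zeta'$ be independent samples from $P$ whose lengths are Poisson with means $m$ and $rm$. Let $V$ be the set of all their terms, with repeated examples treated as distinct elements. Give the terms of $\zeta$ a negative sign and those of $\zeta'$ a positive sign. These signs are unrelated to the labels. Define
$$\tau\bigl((x,y),(x',y')\bigr)=\begin{cases}d(x,x')&\text{if }y=y',\\ \infty&\text{if }y\ne y'.\end{cases}$$
By Poisson splitting, the same signed collection can be generated by drawing a Poisson number of examples, with mean $(1+r)m$, and then independently assigning signs with odds $r$. Therefore
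$$\mathbb E\exp F_{g,c}(V,\sigma)\le B.\tag{6}$$

*Separated sets are packings.* Fix $\zeta$, and choose $h,\gamma$ attaining $G(\zeta)$. Let $E$ consist of the terms of $\zeta'$ that $h$ misclassifies. Let $I$ consist of the terms of $\zeta$ on which $h$ achieves $\gamma$. We claim that
$$\alpha(E,I)\le M_\zeta(h,\gamma).\tag{7}$$

Let $u=(x,y)\in I$. Any element $(x',y)$ of $E$ with the same label has $h(x')\ne y=h(x)$. Hence $\tau(u,E)\ge w_h(x)\ge\gamma(x)$.

Now let $u=(x,y)$ and $v=(x',y')$ be distinct elements of an $E$-separated subset of $I$. If $y=y'$, then
$$d(x,x')=\tau(u,v)\ge\min\{\tau(u,E),\tau(v,E)\}\ge\min\{\gamma(x),\gamma(x')\}.$$
If $y\ne y'$, then $h(x)\ne h(x')$, and so $d(x,x')\ge w_h(x)\ge\gamma(x)$. In both cases (1) holds, and in particular $x\ne x'$. This proves (7).

*Averaging over the second sample.* By (7),
$$F_{g,c}(V,\sigma)\ge g|E|-g\,j_\zeta(h,\gamma)-c\,M_\zeta(h,\gamma).$$
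Given $\zeta$, the variable $|E|$ is Poisson with mean $rm\,\mathrm{er}_P(h)$. Thus $\mathbb E[e^{g|E|}\mid\zeta]=\exp(a\,m\,\mathrm{er}_P(h))$. It follows that $\mathbb E[e^{F_{g,c}(V,\sigma)}\mid\zeta]\ge e^{G(\zeta)}$, and (6) gives $\mathbb Ee^{G(\zeta)}\le B$.

*Returning to length $m$.* Realize $\xi$ and $\zeta$ as initial segments of one infinite independent sequence, with the length $\nu$ of $\zeta$ independent of that sequence. If $\nu\le m$, then $G(\zeta)\ge G(\xi)$. A Poisson variable with integer mean $m$ is at most $m$ with probability at least $1/2$ [14]. Hence
$$B\ge\mathbb Ee^{G(\zeta)}\ge\Pr(\nu\le m)\,\mathbb Ee^{G(\xi)}\ge\tfrac12\,\mathbb Ee^{G(\xi)}.\qquad∎$$

*Proof of Theorem 4.1:* (i) Apply Lemma 4.2 with the first estimate of Theorem 3.5. Here $r(e^g-1)=2/3$ and $2B<4$, and $\frac32\ln6<2.7$.

(ii) Let $\lambda\in\Lambda$. Since $e^\lambda-1\ge\lambda e^{\lambda/2}$, we have
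$$e^{-1.24\lambda}(e^\lambda-1)\ge\lambda e^{-0.74\lambda}\ge\frac\lambda{1+\lambda}.$$
The last step uses $e^{0.74\lambda}\le1+\lambda$. This holds at $\lambda=0$ and at $\lambda=3/4$, and so on the whole interval between them, by convexity. Lemma 4.2 and the second estimate of Theorem 3.5 now show that, with probability at least $1-\delta$, for all $h$ and $\gamma$,
$$\mathrm{er}_P(h)\le(1+\lambda)\,q+\Bigl(1+\frac1\lambda\Bigr)\frac{3M+\ln(14/\delta)}m.\tag{8}$$
Take $\lambda$ to be the largest element of $\Lambda$ not exceeding $\varepsilon$. Then $\lambda>\varepsilon/2$, so $1+1/\lambda\le3/\varepsilon$.

(iii) For integers $k,i\ge1$, put
$$\delta_{k,i}=\frac{\delta\,2^{-k}}{i(i+1)},\qquad u_{k,i}=\frac{3k+\ln(14/\delta_{k,i})}m.$$
Let $\lambda_{k,i}$ be the largest element of $\Lambda$ not exceeding $\sqrt{2^iu_{k,i}}$. The $\delta_{k,i}$ sum to $\delta$. So, with probability at least $1-\delta$, inequality (8) holds for all the pairs $(\lambda_{k,i},\delta_{k,i})$ at once.

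On this event, consider any $h$ and $\gamma$. If $M=0$, then $q=1$ and there is nothing to prove. Otherwise take $k=M$, choose $i$ with $2^{-i}<\bar q\le2^{1-i}$, and drop the subscripts. Since $i+1\le\log_2(4/\bar q)$, we have $1/m\le u\le K/m$. Inequality (8) reads
$$\mathrm{er}_P(h)\le q+u+\lambda q+u/\lambda,$$
where $\lambda\le\sqrt{2u/\bar q}$.

If $\lambda=3/4$, the right side is at most $q+\sqrt{2qu}+\frac73u$.

If $\lambda<3/4$, then $2^iu<1$. Thus $\bar q>u\ge1/m$, and so $\bar q=q$. By the choice of $\lambda$, we also have $\lambda>\frac12\sqrt{2^iu}>\frac12\sqrt{u/q}$. Therefore $\theta=\lambda\sqrt{q/u}$ lies in $(\frac12,\sqrt2]$, and
$$\lambda q+u/\lambda=(\theta+1/\theta)\sqrt{qu}\le\tfrac52\sqrt{qu}.$$
In either case, (iii) follows. ∎

The proof does not use the triangle inequality. It also applies unchanged to any finite set of labels, if achieving $\gamma$ on $(x,y)$ is taken to mean that $h(x)=y$ and $w_h(x)\ge\gamma(x)$.

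## 5 Bounding the packing number in terms of the decision boundary

Even when the margin error is measured at a constant width, as in [4], only points near the decision boundary need to be packed at that width. The decomposition into layers used below follows Dasgupta and So [7].

**Proposition 5.1** *Let $h$ be nonconstant, let $\gamma_0>0$ be a constant, and put $\gamma=\max\{\gamma_0,w_h\}$. Let*
$$A_k=\{x:2^k\gamma_0\le w_h(x)<2^{k+1}\gamma_0\}.$$
*Then $q_\xi(h,\gamma)=q_\xi(h,\gamma_0)$, and*
$$M_\xi(h,\gamma)\le\min\Bigl\{M_\xi(h,\gamma_0),\ \sum_{k\ge0}\mathcal M(A_k,2^k\gamma_0)\Bigr\}.$$

*Proof:* Each of $\gamma$ and $\gamma_0$ is achieved on $(x,y)$ exactly when $h(x)=y$ and $w_h(x)\ge\gamma_0$. All such points lie in $\bigcup_{k\ge0}A_k$. Every $\gamma$-packing is a $\gamma_0$-packing, and its intersection with $A_k$ is a $2^k\gamma_0$-packing. ∎

For example, let $\mathcal X\subseteq[0,1]^n$ have the Euclidean metric, with $n\ge2$, and let the nonconstant function $h$ equal $1$ precisely on $\mathcal X\cap R$. Suppose that, for each $0<s\le\sqrt n$, the boundary of $R$ in the cube can be covered by at most $Cs^{1-n}$ balls of radius $s$.

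Take $s=2^k\gamma_0$. The layer $A_k$ is empty if $s>\sqrt n$. Otherwise, each of its points is within $2s$ of the boundary, and hence within $3s$ of the center of one of these balls. By comparing volumes, at most $7^n$ points of an $s$-packing lie within $3s$ of one center. Summing over $k$ gives
$$M_\xi(h,\gamma)\le2\cdot7^n\,C\,\gamma_0^{\,1-n}.$$
On a sufficiently fine grid, the corresponding term of (3) has order $\gamma_0^{-n}\ln(1/\gamma_0)$ for fixed $n$. The region $R$ may depend on the sample and need not belong to any class specified in advance.

## 6 Using a greedy algorithm to estimate the packing number

The number $\mathcal M(S,\gamma)$ is the independence number of the graph on $S$ whose edges are the pairs violating (1). It need not be computed exactly, since any upper bound may be substituted for $M$ in Theorem 4.1.

Repeatedly select a remaining point $x$ of $S$ with the least value of $\gamma(x)$, and delete every remaining $z$ with $d(x,z)<\gamma(x)/2$, including $x$ itself. Let $\widehat M$ be the number of points selected. This takes $O(|S|^2)$ operations, given the distances and the values of $\gamma$ on $S$.

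**Proposition 6.1** $\ \mathcal M(S,\gamma)\le\widehat M\le\mathcal M(S,\gamma/2)$.

*Proof:* If $z$ and $z'$ are both deleted when $x$ is selected, then
$$d(z,z')<\gamma(x)\le\min\{\gamma(z),\gamma(z')\}.$$
So each step deletes at most one point of a $\gamma$-packing. If $x'$ is selected after $x$, then $d(x,x')\ge\gamma(x)/2$. So the selected points form a $(\gamma/2)$-packing. ∎

For constant $\gamma$, (2) gives $\widehat M\le N_{\gamma/12}$. Thus Theorem 4.1(i) with the greedy estimate improves on (3) even when (3) is evaluated with the exact covering number.

## 7 Lower bounds

### 7.1 The order of the bound

Fix $\delta$, an integer $k\ge1$, and a number $p$ with $k/m\le p\le1/2$. Theorem 4.1(ii), with $\varepsilon=\sqrt{k/(mp)}$, shows that
$$\mathrm{er}_P(h)-q=O\bigl(\sqrt{pk/m}\bigr)$$
whenever $q\le p$ and $M\le k+1$. A standard occupancy argument shows that, for $\delta<1/80$, this order is best possible on every space with enough points.

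**Proposition 7.1** *Let $\gamma>0$ be constant, and suppose that $\mathcal X$ contains a $\gamma$-packing of $k+1$ points. Let $k/m\le p\le1/2$. There is a distribution $P$ such that, with probability at least $1/80$, some $h$ has $q\le p$, $M\le k+1$ and*
$$\mathrm{er}_P(h)\ge q+\frac1{13}\sqrt{\frac{pk}m}.$$

*Proof:* Let the packing be $z_0,\dots,z_k$. Give mass $p/k$ to $(z_i,1)$ for $1\le i\le k$, and the remaining mass to $(z_0,1)$. Let $n_i$ be the number of occurrences of $z_i$ in the sample. For $i\ge1$, it has mean $\mu=mp/k\ge1$ and variance $v\ge\mu/2$.

Let $h$ equal $-1$ exactly at those $z_i$ with $i\ge1$ and $n_i<\mu$. All other points of the support have width at least $\gamma$, so $q$ is the sample error. Hence $q\le\mathrm{er}_P(h)\le p$, $M\le k+1$, and
$$D:=m\,(\mathrm{er}_P(h)-q)=\sum_{i=1}^k(\mu-n_i)_+.$$

The fourth central moment of $n_i$ is at most $3v^2+v\le5v^2$. Hölder's inequality then gives $\mathbb E|n_i-\mu|\ge\sqrt{v/5}$, so $\mathbb ED\ge k\sqrt{v/20}$. Also $\mathbb ED^2\le k^2v$. By the Paley–Zygmund inequality, with probability at least $1/80$,
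$$D\ge\tfrac12\,\mathbb ED\ge\sqrt{kmp/160}\ge\sqrt{kmp}/13.\qquad∎$$

### 7.2 The separation condition

One might try to reduce $M$ by demanding more separation in (1). The two most natural ways of doing so both fail.

**Proposition 7.2** *Replace the right side of (1) either by $(1+\eta)\min\{\gamma(x),\gamma(x')\}$, for some $\eta>0$, or by $\max\{\gamma(x),\gamma(x')\}$. In either case, there is no constant $C$ such that, for all finite metric spaces, all $P$ and all $m$, the bound $\mathrm{er}_P(h)\le C\,(q+(M+1)/m)$ holds for all $h$ and $\gamma$ with probability at least $1/2$.*

*Proof:* In both examples, $P$ is uniform on $N$ points and every label is $1$.

For the first modification, let all distances between distinct points equal $1$, and let $\gamma=1$ and $N=2m$. The function equal to $1$ precisely on the sample points has $q=0$, modified packing number $1$, and error at least $1/2$. Now let $m\to\infty$.

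For the second, take $\{1,\dots,N\}$ with its usual metric, and let $m=\lfloor\frac12N\ln N\rfloor$. By the coupon collector's theorem, with probability tending to $1$ as $N\to\infty$, some point $z$ is missing from the sample. Let $h$ equal $-1$ only at $z$, and let $\gamma=w_h$. Then $q=0$. Two points on the same side of $z$, with widths $w$ and $w'$, are at distance $|w-w'|<\max\{w,w'\}$. So the modified packing number is at most $2$, whereas $\mathrm{er}_P(h)=1/N\sim(\ln m)/(2m)$. ∎

In the second example, two points on the same side of $z$ satisfy the original condition (1) only if their widths differ by a factor of at least $2$. Thus $M\le2(1+\log_2N)$, and Theorem 4.1(i) gives $O(1/N)$ at fixed confidence. This is the true order of the error.

### 7.3 The distribution of widths does not suffice

Fix $\mathcal X$, $P$, $m$ and $\delta$. By a *width-distribution bound* we mean a function $\Psi(\xi;u_1,\dots,u_m)$, symmetric and nonincreasing in the $u_i$, such that, with probability at least $1-\delta$,
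$$\mathrm{er}_P(h)\le\Psi\bigl(\xi;\,y_1f_h(x_1),\dots,y_mf_h(x_m)\bigr)\quad\text{for all }h.$$
The function $\Psi$ may depend on the space and even on $P$.

Bound (3), minimized over $\gamma$, is of this type. So is any valid refinement that depends on $h$ only through its margin errors at constant scales and is nondecreasing in them. No such refinement can recover Theorem 4.1.

**Proposition 7.3** *For every $m$, there are a finite metric space, a distribution $P$ and a classifier $h^*$ with the following properties.*

*(a) Almost surely, Theorem 4.1(i) with $\gamma=w_{h^*}$ assigns $h^*$ a bound of at most $(5.4+1.5\ln(4/\delta))/m$.*

*(b) Every width-distribution bound assigns $h^*$ a value of at least $1/4$, with probability at least $1-\delta-e^{-m/18}$.*

*Proof:* Let $\mathcal X=A\cup\{b,b'\}$, where $|A|=4m$. Distinct points of $A$ are at distance $1$, and so are $b$ and $b'$. All other pairs of distinct points are at distance $2$. Give $(b,1)$ mass $2/3$, and spread mass $1/3$ uniformly over $A\times\{-1\}$.

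Let $h^*$ equal $1$ only at $b$. Its width is $1$ at $b$ and $2$ on $A$. For $\gamma=w_{h^*}$, a packing contains at most one point of $A$. So $q=0$ and $M\le2$, which proves (a).

Let $h'$ equal $-1$ exactly at the points of $A$ that occur in the sample. Then $\mathrm{er}_P(h')\ge\frac13\cdot\frac34=\frac14$. It classifies the sample correctly, with width $1$ at the sampled points of $A$ and width at least $2$ at $b$.

By Hoeffding's inequality, with probability at least $1-e^{-m/18}$, at least half of the sample lies at $b$. In that case, the sorted list of the values $y_if_{h'}(x_i)$ is, term by term, at least the sorted list for $h^*$. So the value of $\Psi$ for $h^*$ is at least its value for $h'$. With probability at least $1-\delta$, the latter is at least $\mathrm{er}_P(h')\ge1/4$. ∎

## 8 Conclusions

We have shown that, on a finite metric space, the width required of a classifier can be chosen separately at each point after learning. The error is then controlled by the margin error and a local packing number of the sample. For constant widths, the result improves every term of the bound in [4], even when the packing number is estimated greedily. For varying widths, it takes account of where the classifier is narrow, and Proposition 7.3 shows that this can reduce a bound of constant order to $O(1/m)$. At fixed confidence, the order of the deviation is optimal in the range covered by Proposition 7.1. We make no claim that the numerical constants, or the additive iterated logarithm in Theorem 4.1(iii), are best possible.

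## References

[1] P. Ágoston, A. Dumitrescu, A. Sagdeev, K. Singh and J. Zeng. Maximizing the maximum degree in ordered nearest neighbor graphs. arXiv:2406.08913, 2024.

[2] N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[3] M. Anthony and J. Ratsaby. Maximal width learning of binary functions. *Theoretical Computer Science* 411, 2010.

[4] M. Anthony and J. Ratsaby. Learning bounds via sample width for classifiers on finite metric spaces. *Theoretical Computer Science* 529, 2014.

[5] Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[6] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* 4, 1989.

[7] S. Dasgupta and G. So. Online nearest neighbor classification. arXiv:2307.01170, 2023.

[8] S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. arXiv:2410.23644, 2024.

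[9] L.-A. Gottlieb and A. Kontorovich. Nearly optimal classification for semimetrics. arXiv:1502.06208, 2015.

[10] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer. Efficient classification for metric data. *IEEE Transactions on Information Theory* 60, 2014.

[11] S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In *Algorithmic Learning Theory*, 2021. arXiv:2011.04586.

[12] S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry* 45, 2011.

[13] J. Matoušek, E. Welzl and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13, 1993.

[14] H. Teicher. An inequality on Poisson probabilities. *Annals of Mathematical Statistics* 26, 1955.

[15] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications* 16, 1971.

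[16] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
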